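# Subquadratic Variance Approximation for Weighted Model Counting on Structured d-DNNFs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the weights in weighted model counting (WMC) are uncertain, the count is a random variable whose variance indicates how reliable an inference result is. Nakamura, Nishino and Yasuda compute this variance in $O(s^2)$ time for a structured d-DNNF, where $s$ is the number of arcs plus the number of variables. We show that a small relative error is enough to break the quadratic bound. First, we give an unbiased randomized algorithm with relative error $\varepsilon$ for every structured d-DNNF and arbitrary weight moments. It takes $O(s^{5/3}\varepsilon^{-4/3}\log s)$ arithmetic operations with elementary linear algebra and $O(s^{1.556}\varepsilon^{-1.112})$ with fast matrix multiplication. Second, we prove that a truly subquadratic exact algorithm would refute the Orthogonal Vectors conjecture, even for OBDDs whose variables all have the same beta prior. Under any such prior with rational parameters, the covariance of two OBDDs with different orders is #P-hard. Finally, we apply the method to Bayesian networks, where its dependence on the treewidth essentially matches that of ordinary inference.

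## 1 Introduction

Knowledge compilation translates a Boolean function into a circuit on which hard queries become easy (Darwiche and Marquis, 2002). A main use is probabilistic inference by *weighted model counting* (WMC), which takes linear time on a d-DNNF. Compiled circuits can be very large, so the exponent in the running time of a query matters.

Weights estimated from data are themselves uncertain. Nakamura, Nishino and Yasuda (2026) therefore treat them as random variables and ask for the variance of the count. Their main theorem computes it in $O(|\alpha|^2+n^2)$ time for a structured d-DNNF $\alpha$ on $n$ variables. With $s=|\alpha|+n$, the answer to an inference query thus costs $O(s)$, while its error bar costs $O(s^2)$.

An error bar rarely needs many digits, but the standard ways of trading precision for time do not help here. Sampling the weights can need exponentially many samples. For a conjunction of $n$ variables with uniform priors, the count $W$ already has $\mathrm E[W^4]/\mathrm E[W^2]^2=(9/5)^n$. Tensor sketches avoid this exponential cost, but they add an error at every node of the vtree. The sketch dimension must then be of order $n$, which costs at least order $sn$ time. This is again quadratic when $n$ is comparable to $s$, as can happen when every model parameter has its own Boolean variable.

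We make three contributions. First, we approximate the variance within a factor $1\pm\varepsilon$ in time

$$O\big(s\,(s/\varepsilon^2)^{1-1/\omega}\log s\big),$$

where $\omega$ is an exponent for matrix multiplication (Theorem 4). To our knowledge, this is the first truly subquadratic algorithm for the problem. It needs no assumption beyond those of Nakamura et al. In particular, the circuit need not be smooth, the weights may be negative, and the variance may be exponentially smaller than the squared mean. The algorithm computes exactly inside clusters of the vtree and passes sketches between clusters. Converting between these two representations is expensive, so it converts only at vtree nodes with few gates. The remaining nodes are rare enough to be sketched one by one.

Second, we show that the error is necessary under the Orthogonal Vectors conjecture (Theorem 13). The same reduction proves that the covariance of two structured d-DNNFs with different vtrees is #P-hard. Nakamura et al. expected this case to be intractable but left it unproved. Third, we apply the method to Bayesian networks (Theorem 15).

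## 2 Related Work

The closest work is Nakamura et al. (2026), whose problem and independence assumption we adopt. Their algorithm visits pairs of circuit nodes, as do the algorithms for multiplying structured circuits (Pipatsrisawat and Darwiche, 2008; Vergari et al., 2021). They also prove that exact computation is intractable for structured DNNFs, d-DNNFs and FBDDs unless P = NP. That proof uses specially chosen moments that do not come from a probability and its complement. For Bayesian networks, earlier approaches to error bars include the delta method (Van Allen et al., 2001) and network doubling (Hooper et al., 2009).

Our random maps are CountSketch (Charikar et al., 2002) and TensorSketch (Pagh, 2013), with a variance calculation as in Avron et al. (2014). Composing sketches along a tree is due to Ahle et al. (2020). Sketches for tensor trains and tensor networks were developed by Rakhshan and Rabusseau (2020), Ma and Solomonik (2022) and Mahankali et al. (2022), and more recently by Heddes et al. (2026), Cazeaux et al. (2026) and Camaño et al. (2026).

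The general guarantees known to us in this line need a dimension at least linear in the number of tensor modes. For *smooth* circuits, that is, circuits whose arcs skip no variables, these methods give time $\tilde O(sn/\varepsilon^2)$, and we do not claim that case as new. Smoothing while keeping the structure can itself cause a quadratic blow-up (Shih et al., 2019). We avoid smoothing by a vtree version of the orthogonal decomposition of Hoeffding (1948). Our main new step is the combination of exact and sketched computation, which makes the sketch dimension sublinear in $s$.

## 3 Preliminaries

An *NNF* is a rooted acyclic circuit of $\wedge$- and $\vee$-nodes over literals and constants. Its size $|\alpha|$ is its number of arcs. A *vtree* on a variable set $\mathcal V$ is a rooted full binary tree whose leaves are the variables. Its nodes are called *vnodes*. The children of a vnode $v$ are $v^l$ and $v^r$, and $\mathrm{Var}(v)$ is the set of variables in its subtree. LCA stands for lowest common ancestor.

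An NNF is a *structured d-DNNF* (st-d-DNNF) if two conditions hold. The children of each $\vee$-node have no common model, pairwise. Each $\wedge$-node has two children, whose variables lie in $\mathrm{Var}(v^l)$ and $\mathrm{Var}(v^r)$ for some vnode $v$. The vtree is part of the input. An OBDD is an st-d-DNNF on a right-linear vtree. An FBDD is a read-once decision diagram with no fixed variable order.

We write $\langle Q,X\rangle=\operatorname{tr}(Q^\top X)$, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\circ$ for the entrywise product. PSD means symmetric positive semidefinite. By the Schur product theorem, the entrywise product of PSD matrices is PSD.

Like the bound of Nakamura et al., our running times count arithmetic operations at unit cost. We also use comparisons, square roots and random bits. We do not analyze rounding errors.

Fix $\omega\in(2,3]$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. Every $\omega>9/4$ qualifies (OpenAI, 2026; see Doğan et al., 2026, for arbitrary fields). Dumas and Pernet (2018) factor any symmetric $k\times k$ matrix in $O(k^\omega)$ operations as $JLDL^\top J^\top$. Here $J$ is a permutation matrix, $L$ is unit triangular, and $D$ is block diagonal with blocks of order at most two. If the matrix is PSD, then so is $D$. Hence any PSD matrix, singular or not, can be written as $Y^\top Y$ with $Y$ square in $O(k^\omega)$ operations. For $\omega=3$, pivoted Cholesky factorization suffices.

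## 4 Variance of Weighted Model Counting

Each variable $x$ has a random pair of weights $(P_x,N_x)$ with finite second moments. The pairs of different variables are independent. The WMC of $f$ is

$$W_f=\sum_{a\models f}\ \prod_{x:\,a(x)=\mathit{true}}P_x\prod_{x:\,a(x)=\mathit{false}}N_x ,$$

where $a$ ranges over the assignments of $\mathcal V$.

**Problem 1** (Nakamura et al., 2026). The means and the covariance matrix of every pair $(P_x,N_x)$ are given. The query **VC** asks for the variance $\mathrm V[W_f]$, and the query **CVC** asks for $\mathrm{Cov}[W_f,W_g]$.

We treat these quantities as inner products. Suppose that each leaf $x$ of a vtree carries a finite-dimensional Euclidean space $H_x$ and a unit vector $e_x\in H_x$. For an internal vnode, put $H_v=H_{v^l}\otimes H_{v^r}$ and $e_v=e_{v^l}\otimes e_{v^r}$. We regard $H_{v^l}$ and $H_{v^r}$ as subspaces of $H_v$ through the isometries $y\mapsto y\otimes e_{v^r}$ and $y\mapsto e_{v^l}\otimes y$. All the $e_v$ then become a single vector $e$.

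**Definition 2.** A *vector circuit* is an acyclic circuit in which each gate $i$ is located at a vnode $v$ and has a value $w_i\in H_v$. There are three kinds of gates.

- An *input gate* is located at a leaf $x$. Its value is given by $O(1)$ nonzero coordinates in an orthonormal basis of $H_x$ that contains $e_x$.
- A *product gate* $i$ has children $i^l$ and $i^r$, located in the subtrees of $v^l$ and $v^r$. Its value is $w_{i^l}\otimes w_{i^r}$.
- A *sum gate* is a given real linear combination of gates located in the subtree of $v$, possibly at $v$ itself.

The *size* of a vnode is one plus the number of gates located there plus the number of arcs from these gates to their children. We write $s_C$ for the total size of a set $C$ of vnodes. The size of the circuit is the total size of all vnodes.

**Lemma 3.** From an st-d-DNNF $\alpha$ for $f$, one can build in $O(|\alpha|+|\mathcal V|)$ time a vector circuit on the same vtree with a gate $o$ such that $\|w_o\|^2=\mathrm V[W_f]$. From st-d-DNNFs for $f$ and $g$ on a common vtree, one can build in linear time a vector circuit with two such gates $o,o'$ that also satisfy $\langle w_o,w_{o'}\rangle=\mathrm{Cov}[W_f,W_g]$.

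The proof is in Appendix A.

## 5 Tractability Results

This section proves our main result.

**Theorem 4.** Let $f$ be given as an st-d-DNNF $\alpha$ on $n$ variables, let $s=|\alpha|+n$, and let $0<\varepsilon<1$. In time

$$O\Big(s\log s\cdot\min\big\{(s/\varepsilon^2)^{1-1/\omega},\ n/\varepsilon^2\big\}\Big)\tag{1}$$

one can compute an unbiased estimate of $\mathrm V[W_f]$ whose error is at most $\varepsilon\,\mathrm V[W_f]$ with probability at least $7/8$. The same holds for $\|w_o\|^2$, where $o$ is any gate of a vector circuit of size $s$ on a vtree with $n$ leaves.

If $f,g$ are given as st-d-DNNFs $\alpha,\beta$ on the same vtree and $s=|\alpha|+|\beta|+n$, then time (1) suffices to estimate $\mathrm{Cov}[W_f,W_g]$ within $\varepsilon\sqrt{\mathrm V[W_f]\mathrm V[W_g]}$ with probability at least $3/4$.

Taking $\omega=3$ gives $O(s^{5/3}\varepsilon^{-4/3}\log s)$, and taking $\omega=2.251$ gives $O(s^{1.556}\varepsilon^{-1.112})$. The median of $O(\log(1/\delta))$ runs fails with probability at most $\delta$.

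By Lemma 3, it suffices to treat a vector circuit. For the rest of this section, $s$ denotes its size.

### 5.1 Decomposition Lemmas

Write $w_i=b_ie+w_i^\perp$ with $w_i^\perp\perp e$. All the numbers $b_i$ are found in $O(s)$ time, since they multiply at product gates and combine linearly at sum gates.

We call input and product gates *atoms*. Let $A$ be the set of atoms. Let $A_v$ and $A_S$ be the sets of atoms located at a vnode $v$ and in a set $S$ of vnodes. The *residual* of an atom $a$ is $\rho_a=w_a^\perp$ for an input gate and $\rho_a=w_{a^l}^\perp\otimes w_{a^r}^\perp$ for a product gate. Expanding a product gives

$$w_a^\perp=b_{a^r}w_{a^l}^\perp+b_{a^l}w_{a^r}^\perp+\rho_a .$$

Every gate therefore satisfies $w_i^\perp=\sum_j\kappa_{ij}w_j^\perp+[i\in A]\,\rho_i$, where $j$ ranges over its children and the $\kappa_{ij}$ are known scalars. Let $\mathbf 1_a$ denote the standard basis vectors of $\mathbb R^A$, and define $c_i\in\mathbb R^A$ by

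$$c_i=\sum_j\kappa_{ij}c_j+[i\in A]\,\mathbf 1_i .\tag{2}$$

Then $w_i^\perp=\sum_a c_i(a)\rho_a$. The vector $c_i$ is supported on the atoms in the subtree of the location of $i$. These vectors are never formed by the algorithm.

A *block at $v$* is an $A_v\times A_v$ matrix, which we extend by zeros to $A\times A$. For an internal vnode $v$, let $L_v$ and $R_v$ be the matrices with columns $c_{a^l}$ and $c_{a^r}$, for $a\in A_v$. For an $A\times A$ matrix $X$, define the block

$$\Phi_v(X)=(L_v^\top XL_v)\circ(R_v^\top XR_v).\tag{3}$$

The first factor reads only the principal submatrix of $X$ on the subtree of $v^l$. The second reads only the one on the subtree of $v^r$. For a leaf $v$, let $\Phi_v(X)$ be the Gram matrix of $(\rho_a)_{a\in A_v}$, whatever $X$ is.

**Lemma 5.** The Gram matrix $X^*$ of $(\rho_a)_{a\in A}$ satisfies $X^*=\sum_v\Phi_v(X^*)$. Moreover, $\langle w_i,w_j\rangle=b_ib_j+c_i^\top X^*c_j$ for all gates $i,j$.

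*Proof.* A residual at $u$ lies in $H_u$ and is orthogonal to $e_u$. If $u$ and $v$ have disjoint subtrees, a residual at $v$ has the tensor factor $e_u$, so the two residuals are orthogonal. Suppose instead that $u$ is a proper descendant of $v$, say in the subtree of $v^l$. A residual at $u$ then has the factor $e_{v^r}$, while the right factor of a residual at $v$ is orthogonal to $e_{v^r}$. Hence $X^*$ is block diagonal.

The second claim follows from $w_i^\perp=\sum_ac_i(a)\rho_a$. For product gates $a,a'\in A_v$ we have $\langle\rho_a,\rho_{a'}\rangle=\langle w_{a^l}^\perp,w_{a'^l}^\perp\rangle\langle w_{a^r}^\perp,w_{a'^r}^\perp\rangle$, which is the corresponding entry of $\Phi_v(X^*)$. ∎

The next lemma is a local form of the pairwise recursion of Nakamura et al.

**Lemma 6.** Let $C$ be a connected set of vnodes. Suppose that symmetric blocks $B_v$, $v\in C$, are supplied in post-order, and let $B=\sum_{v\in C}B_v$. In total time $O(s_C^2)$, one can output $L_v^\top BL_v$ and $R_v^\top BR_v$ for each internal $v\in C$ before $B_v$ is supplied.

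*Proof.* We tabulate $\Gamma(i,j)=c_i^\top Bc_j$ for the gates located in $C$. If a child of such a gate is located outside $C$, its subtree misses $C$ by connectivity, so its entries are zero.

Order the gates by the post-order of their locations. Within a vnode, put the atoms first and then the sum gates in topological order. If $j$ is not later than $i$, then (2) gives

$$\Gamma(i,j)=\sum_{i'}\kappa_{ii'}\Gamma(i',j)+\begin{cases}B_v(i,j)&\text{if }i,j\in A_v\text{ for some }v,\\0&\text{otherwise.}\end{cases}$$

Indeed, for $i\in A_v$, the restriction of $c_j$ to $A_v$ is $\mathbf 1_j$ if $j\in A_v$, and zero for all other such $j$. We fill the symmetric table row by row, with the diagonal entry last. An entry of row $i$ costs $O(1)$ plus $O(1)$ per child of $i$, so the total is $O(s_C^2)$. The matrices requested at $v$ involve only gates at earlier vnodes. ∎

Taking for $C$ the whole vtree and supplying $B_v=\Phi_v(B)$ computes $\|w_o\|^2$ exactly in $O(s^2)$ time.

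To go faster, we replace parts of $X^*$ by random approximations. We measure their effect by finishing the computation exactly. Let $S$ be any set of vnodes, and let $X$ be a PSD matrix supported on $A_S\times A_S$. Its *completion* $\mathrm{cl}_S(X)$ is the unique solution of

$$\bar X=X+\sum_{v\notin S}\Phi_v(\bar X).$$

It is obtained by adding the missing blocks in post-order, and it is PSD. Lemma 5 says that $\mathrm{cl}_\emptyset(0)=X^*$. By uniqueness, for $\bar X=\mathrm{cl}_S(X)$ and any $U$ disjoint from $S$,

$$\mathrm{cl}_{S\cup U}\Big(X+\sum_{v\in U}\Phi_v(\bar X)\Big)=\bar X.\tag{4}$$

Call a map *positive affine* if it has the form $X\mapsto K+\Psi(X)$, where $K$ is PSD and $\Psi$ is linear and takes PSD matrices to PSD matrices. Such maps are closed under composition. Completion is not affine in general, but it is affine in the directions that we need.

**Lemma 7.** Let $U\subseteq S$ be closed under LCA. Let $\mathcal X$ be a set of PSD matrices supported on $A_S\times A_S$ that all agree on $A_{S\setminus U}\times A_{S\setminus U}$. On $\mathcal X$, the map $\mathrm{cl}_S$ coincides with a positive affine map.

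*Proof.* Add the missing blocks in post-order. We show that the current matrix $X'$ remains a positive affine function of $X\in\mathcal X$. Initially $X'=X$, and a leaf adds a constant PSD block.

Let $v\notin S$ be internal. Since $v\notin U$ and $U$ is closed under LCA, the subtree of one child of $v$ misses $U$. Say this child is $v^r$. The principal submatrix of $X'$ on this subtree is determined by that of $X$, so it is constant on $\mathcal X$. Thus $K=R_v^\top X'R_v$ is a constant PSD matrix. The update is $X'\mapsto X'+K\circ(L_v^\top X'L_v)$, which is linear and preserves the PSD property. ∎

We apply Lemma 7 to connected sets of vnodes and to subsets of a root-to-leaf path. Both are closed under LCA.

### 5.2 Sketching Lemmas

**Definition 8.** A random PSD matrix $X'$ is an *$\eta$-estimate* of $X$ if $\mathrm E[X']=X$ and

$$\mathrm E\big[\langle Q,X'\rangle^2\big]\le\exp(\eta)\,\langle Q,X\rangle^2\quad\text{for every PSD }Q.$$

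We use two rules.

- **Chaining.** Suppose that $X'$ is an $\eta$-estimate of $X$ and that, given all earlier random choices, $X''$ is an $\eta'$-estimate of $X'$. Then $X''$ is an $(\eta+\eta')$-estimate of $X$. This follows by taking conditional expectations.
- **Mapping.** A fixed positive affine map takes an $\eta$-estimate of $X$ to an $\eta$-estimate of the image of $X$. Indeed, $\langle Q,K+\Psi(X')\rangle=\langle Q,K\rangle+\langle\Psi^*(Q),X'\rangle$, and $\Psi^*(Q)$ is PSD. Adding the nonnegative constant $\langle Q,K\rangle$ preserves the second-moment inequality.

Let $M$ be a power of two. A *sketch with $M$ rows* is the following random matrix $\Pi$, whose columns are indexed by pairs $p=(p_1,p_2)$. Choose independent uniformly random functions $h_1,h_2$ into $\{0,1\}^{\log_2M}$ and $\xi_1,\xi_2$ into $\{\pm1\}$. Column $p$ has the single nonzero entry $\xi_p=\xi_1(p_1)\xi_2(p_2)$, in row $h(p)=h_1(p_1)\oplus h_2(p_2)$. An ordinary index set is the case where $p_2$ takes only one value.

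For $y,y'\in\mathbb R^M$, the vector $\Pi(y\otimes y')$ is the XOR-convolution of the two hashed vectors. The Walsh–Hadamard transform computes it in $O(M\log M)$ time.

**Lemma 9.** For fixed matrices $Z,Y$ of compatible dimensions, $(Z+\Pi Y)^\top(Z+\Pi Y)$ is a $(16/M)$-estimate of $Z^\top Z+Y^\top Y$.

*Proof.* The signs $\xi_p$ have mean zero and are pairwise uncorrelated. Hence $\mathrm E[\Pi]=0$ and $\mathrm E[\Pi^\top\Pi]=I$, which gives the mean. After multiplying $Z$ and $Y$ on the right by $Q^{1/2}$, it remains to bound the variance of $\|Z+\Pi Y\|^2$. With subscripts denoting rows, its deviation from the mean is $2T_1+T_2$, where

$$T_1=\sum_p\xi_p\langle Z_{h(p)},Y_p\rangle,\qquad T_2=\sum_{p\ne q}\xi_p\xi_q\,[h(p)=h(q)]\,\langle Y_p,Y_q\rangle .$$

Since $h(p)$ is uniform, $\mathrm E[T_1^2]\le\|Z\|^2\|Y\|^2/M$.

In the expansion of $\mathrm E[T_2^2]$, each product of four signs has expectation $0$ or $1$, and each collision event has probability at most $1/M$. Therefore

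$$\mathrm E[T_2^2]\le\frac1M\,\mathrm E\Big[\Big(\sum_p\xi_p\|Y_p\|\Big)^4\Big]\le\frac9M\|Y\|^4 .$$

For the last step, use $\mathrm E[(\sum_i\pm y_i)^4]\le3(\sum_iy_i^2)^2$ for independent signs. Put $g_i=\sum_j\xi_2(j)\|Y_{(i,j)}\|$. Averaging over $\xi_1$ gives at most $3(\sum_ig_i^2)^2$. By Cauchy–Schwarz and the same inequality, $\mathrm E[g_i^2g_{i'}^2]\le3\,\mathrm E[g_i^2]\,\mathrm E[g_{i'}^2]$.

The standard deviation is thus at most $(2\|Z\|\|Y\|+3\|Y\|^2)/\sqrt M\le4(\|Z\|^2+\|Y\|^2)/\sqrt M$. ∎

The algorithm maintains a set $F$ of *finished* vnodes, which is closed under taking descendants. It also maintains a matrix $Z\in\mathbb R^{M\times A}$ whose columns outside $A_F$ are zero, and the vectors $z_i=Zc_i$ for all gates located in $F$. Initially $F=\emptyset$ and $Z=0$.

A connected set $C$ disjoint from $F$ is *ready* if $F\cup C$ is closed under taking descendants. Algorithm 1 extends $Z$ to a ready set. It receives prescribed PSD blocks on a subset $\Lambda\subseteq C$.

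> **Algorithm 1: SWEEP**$(Z,C,(B_v)_{v\in\Lambda})$
>
> Divide $C$ into *pieces*: the connected components of $\Lambda$, and the single vnodes of $C\setminus\Lambda$. For each piece $U$, in post-order of the top vnodes:
>
> 1. Define a matrix $Y$ whose columns outside $A_U$ are zero.
>    - If $U\subseteq\Lambda$, factor $B_v=Y_v^\top Y_v$ for each $v\in U$, and let $Y$ be block diagonal with blocks $Y_v$.
>    - If $U=\{v\}$ for an internal $v\notin\Lambda$, column $a$ is $z_{a^l}\otimes z_{a^r}$, kept in factored form.
>    - If $U=\{v\}$ for a leaf $v\notin\Lambda$, column $a$ is the coordinate vector of $\rho_a$.
> 2. Draw a fresh sketch $\Pi$ with $M$ rows and set $Z\leftarrow Z+\Pi Y$.
> 3. For the gates located in $U$, in topological order, set $z_i\leftarrow\sum_j\kappa_{ij}z_j+[i\in A]\,Z\mathbf 1_i$.
>
> Return $Z$ and the vectors $z_i$.

**Lemma 10.** Let $C$ be ready, let $k=|C\setminus\Lambda|$, and let $Z'$ be the output of SWEEP. Then $\mathrm{cl}_{F\cup C}(Z'^\top Z')$ is a $16(3k+1)/M$-estimate of

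$$\mathrm{cl}_{F\cup\Lambda}\Big(Z^\top Z+\sum_{v\in\Lambda}B_v\Big).$$

The running time is $O\big(s_CM\log M+\sum_{v\in\Lambda}|A_v|^\omega\big)$.

*Proof.* When a piece is reached, all its descendants outside the piece have been processed. Step 2 changes only the columns in $A_U$. Hence the stored vectors remain valid, and step 3 computes $Zc_i$ by (2).

During the run, let $S$ consist of $F$, $\Lambda$ and the processed vnodes of $C\setminus\Lambda$. Let $B$ be the sum of the prescribed blocks that have not been processed. We follow the matrix $\mathrm{cl}_S(Z^\top Z+B)$. Its initial and final values are the two matrices in the statement.

Just before step 2, we can write this matrix as $\mathrm{cl}_S(Z^\top Z+Y^\top Y+B)$, with $S$ and $B$ updated for the piece $U$. If $U\subseteq\Lambda$, this only moves $Y^\top Y$ out of $B$. If $U=\{v\}$ with $v\notin\Lambda$, the block that the completion adds at $v$ is $\Phi_v(Z^\top Z)=Y^\top Y$, so (4) applies.

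Step 2 replaces the argument by $(Z+\Pi Y)^\top(Z+\Pi Y)+B$. By Lemma 9 and mapping, this is a $(16/M)$-estimate of the old argument. The two arguments agree outside the rows and columns in $A_U$, and $U$ is connected. By Lemma 7 and mapping, the new completion is a $(16/M)$-estimate of the old one.

Removing $k$ vnodes from $C$ leaves at most $2k+1$ components, so there are at most $3k+1$ pieces. Chaining proves the first claim. Factoring and hashing the block at $v\in\Lambda$ costs $O(|A_v|^\omega)$. All other work costs $O(M\log M)$ per gate, arc or vnode. ∎

### 5.3 Procedure and Complexity

In Lemma 10, a connected set of prescribed blocks causes only as much error as a single vnode. We therefore want to supply most blocks in advance. We compute them within small parts of the vtree, obtained by a standard partition.

**Lemma 11.** Let $M\le s$. In $O(s)$ time, one can mark at most $2s/M$ vnodes so that the unmarked vnodes form at most $5s/M$ connected components, called *clusters*. Each cluster $C$ has $s_C\le M$, and at most one vnode outside $C$ has its parent in $C$.

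*Proof.* Visit the vnodes in post-order. Mark $v$ if its subtree, without the subtrees of the vnodes already marked, has size greater than $M$. Different marks account for disjoint sets, so there are at most $s/M$ of them. Every unmarked component now has size at most $M$.

Next close the marked set under LCA, which at most doubles it. There are then at most $4s/M+1\le5s/M$ components. If two marked vnodes had their parents in one component, their LCA would lie in that component. This is impossible because their LCA is marked. ∎

If a vnode outside $C$ has its parent in $C$, we call it the *hole* of $C$. Its ancestors in $C$ form the *spine*. A cluster without a hole has an empty spine. The whole subtree of an off-spine vnode lies in $C$ and off the spine. Since (3) is symmetric in the two children, we rename them so that the left child of each spine vnode leads to the hole.

Let $m\le M$ be another power of two. A vnode $v$ is *light* if $|A_v|\le m$ and *heavy* otherwise. There are at most $s/m$ heavy vnodes. For a ready cluster $C$, let $\Lambda_0$ and $\Lambda_1$ be its light vnodes off and on the spine, and let $\Lambda=\Lambda_0\cup\Lambda_1$.

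Let $D_v$ be the block of $\mathrm{cl}_F(Z^\top Z)$ at $v\in C$. We would like to supply $D_v$ for all $v\in\Lambda$. The off-spine blocks do not depend on $Z$ and can be computed exactly. The same is true, at each spine vnode $v$, of the right factor

$$K_v=R_v^\top\Big(\sum_{u\in C\text{ off the spine}}D_u\Big)R_v .$$

The spine blocks do depend on $Z$, and computing all inner products of the sketches that enter $C$ would be too slow. Instead, a trial sweep carries these sketches to the light spine vnodes. We take inner products only there, and then continue exactly.

For this purpose, given a PSD matrix $G$, define blocks along the spine, from the bottom up, by

$$\Delta_v(G)=K_v\circ\Big(L_v^\top\Big([v\text{ is light}]\,G+\sum_{u\text{ on the spine, below }v}\Delta_u(G)\Big)L_v\Big).\tag{5}$$

Here "below" is strict. By induction, each $\Delta_v$ is linear and takes PSD matrices to PSD matrices.

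> **Algorithm 2: CLUSTER**$(Z,C)$
>
> 1. Compute $D_v$ off the spine and $K_v$ on the spine.
> 2. Run SWEEP with blocks $D_v$ on $\Lambda_0$ and zero blocks on $\Lambda_1$. Call the result $Z^\dagger$.
> 3. Draw a sketch $\Pi$ with $m$ rows. Compute the blocks $\Delta_v(G)$ for $G=(\Pi Z^\dagger)^\top(\Pi Z^\dagger)$, without forming $G$.
> 4. Discard the columns and vectors created in step 2. Run SWEEP from $Z$ with blocks $D_v$ on $\Lambda_0$ and $\Delta_v(G)$ on $\Lambda_1$, and return the result.

**Lemma 12.** Let $C$ be a ready cluster with $k$ heavy vnodes, and let $Z'$ be the output of CLUSTER. Then $\mathrm{cl}_{F\cup C}(Z'^\top Z')$ is an $\eta_C$-estimate of $\mathrm{cl}_F(Z^\top Z)$, where

$$\eta_C=\frac{32(3k+1)}M+\frac{16}m .$$

The running time is $O\big(s_C(M\log M+m^{\omega-1})\big)$.

*Proof.* Put $\bar X=\mathrm{cl}_F(Z^\top Z)$ and $X_0=Z^\top Z+\sum_{v\in\Lambda_0}D_v$. Let $X^\dagger$ be $\mathrm{cl}_{F\cup\Lambda}(X_0)$ with all rows and columns outside $A_{F\cup C}$ set to zero. This truncation is a positive affine map. By Lemma 10 and mapping, $Z^{\dagger\top}Z^\dagger$ is a $16(3k+1)/M$-estimate of $X^\dagger$. By Lemma 9 and chaining, $G$ is an $\eta'$-estimate of $X^\dagger$, where $\eta'=16(3k+1)/M+16/m$.

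We claim that

$$\bar X=X^\dagger+\sum_{v\text{ on the spine}}\Delta_v(X^\dagger)\quad\text{on }A_{F\cup C}\times A_{F\cup C}.\tag{6}$$

Both sides equal $Z^\top Z$ plus blocks at the vnodes of $C$. Their off-spine blocks agree, by induction within the off-spine subtrees. Let $v$ be on the spine, and assume that the two sides agree below $v$. Then (3) gives

$$D_v=K_v\circ(L_v^\top X^\dagger L_v)+K_v\circ\Big(L_v^\top\sum_{u\text{ on the spine, below }v}\Delta_u(X^\dagger)\,L_v\Big).$$

If $v$ is heavy, the first term is the block of $X^\dagger$ at $v$, and the second term is $\Delta_v(X^\dagger)$. If $v$ is light, the block of $X^\dagger$ at $v$ is zero, and the two terms add up to $\Delta_v(X^\dagger)$. This proves (6). In particular, $\Delta_v(X^\dagger)=D_v$ for $v\in\Lambda_1$.

Now consider the map

$$\Theta(G)=\mathrm{cl}_{F\cup\Lambda}\Big(X_0+\sum_{v\in\Lambda_1}\Delta_v(G)\Big).$$

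Only the blocks on $\Lambda_1$ vary in its argument, and $\Lambda_1$ lies on one root-to-leaf path. By Lemma 7, $\Theta$ is positive affine. By (4), $\Theta(X^\dagger)=\bar X$. Hence $\Theta(G)$ is an $\eta'$-estimate of $\bar X$. Given steps 1–3, Lemma 10 shows that $\mathrm{cl}_{F\cup C}(Z'^\top Z')$ is a $16(3k+1)/M$-estimate of $\Theta(G)$. Chaining gives $\eta_C$.

We turn to the running time. Step 1 is an application of Lemma 6 with zero blocks on the spine, and costs $O(s_C^2)=O(s_CM)$. The two sweeps cost $O(s_C(M\log M+m^{\omega-1}))$, because $|A_v|^\omega\le|A_v|m^{\omega-1}$ for light $v$.

In step 3, we need $L_v^\top GL_v$ only for $v\in\Lambda_1$. This is the Gram matrix of the vectors $\Pi Z^\dagger c_{a^l}\in\mathbb R^m$, $a\in A_v$. Each of them is obtained from a stored vector in $O(M)$ time. Splitting into square matrices computes their Gram matrix in $O(m|A_v|^{\omega-1})=O(|A_v|m^{\omega-1})$ time. Finally, Lemma 6, with zero blocks off the spine and $\Delta_v(G)$ on it, evaluates the rest of (5) in $O(s_C^2)$ time. ∎

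*Proof of Theorem 4.* We first compute a matrix $Z$, with all vectors $z_i$, such that $Z^\top Z$ is an $(\varepsilon^2/9)$-estimate of $X^*$. There is one method for each term of the minimum in (1). In either method, if the chosen $M$ exceeds $s$, we instead compute the exact answer by Lemma 6 in $O(s^2)=O(sM)$ time.

For the second term, let $M$ be the least power of two that is at least $900n/\varepsilon^2$. Run SWEEP once on the whole vtree with $\Lambda=\emptyset$. By Lemma 10 with $k=2n-1$, the error parameter is at most $96n/M\le\varepsilon^2/9$, and the time is $O(sM\log M)$.

For the first term, put $\tau=5000s/\varepsilon^2$. Let $m$ and $M$ be the least powers of two with

$$m\ge\tau^{1/\omega},\qquad M\ge\tau^{1-1/\omega}.$$

Then $m\le M$ and $m^{\omega-1}=O(M)$. Apply Lemma 11, and process the marked vnodes and the clusters in post-order of their top vnodes. Each is ready when its turn comes. Use SWEEP with $\Lambda=\emptyset$ for a marked vnode and CLUSTER for a cluster, and then add the processed set to $F$. By Lemmas 10 and 12, the total time is $O(sM\log M)$.

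The matrix $\mathrm{cl}_F(Z^\top Z)$ starts as $X^*$ and ends as $Z^\top Z$. By chaining, the final error parameter is at most

$$\frac{2s}M\cdot\frac{64}M+\frac{5s}M\Big(\frac{32}M+\frac{16}m\Big)+\frac sm\cdot\frac{96}M\le\frac{464\,s}{mM}\le\frac{\varepsilon^2}9 .$$

The three terms account for the marked vnodes, the clusters and the heavy vnodes.

We output $\hat V=b_o^2+\|z_o\|^2=b_o^2+\langle c_oc_o^\top,Z^\top Z\rangle$. By Lemma 5, its mean is $\|w_o\|^2$. Its variance is at most $(\exp(\varepsilon^2/9)-1)\|w_o\|^4\le\varepsilon^2\|w_o\|^4/8$. Chebyshev's inequality gives the claim.

For the covariance, we output $b_ob_{o'}+\langle z_o,z_{o'}\rangle$. If $w_o=0$, then $\hat V$ is nonnegative with mean zero, so $b_o=0$, $z_o=0$ and the output is exact. The case $w_{o'}=0$ is the same. Otherwise, the preceding bound also applies to the two fixed linear combinations $w_\pm=w_o/\|w_o\|\pm w_{o'}/\|w_{o'}\|$. With probability at least $3/4$, the estimates of both squared norms have relative error at most $\varepsilon$. Since $\|w_+\|^2+\|w_-\|^2=4$, polarization bounds the error of the output by $\varepsilon\|w_o\|\|w_{o'}\|$. ∎

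## 6 Intractability Results

We now show that the error in Theorem 4 is unlikely to be removable. Fix rationals $\mu$ and $\sigma^2$ with $0<\mu<1$ and $0<\sigma^2<\mu(1-\mu)$. Throughout this section, every variable satisfies

$$N_x=1-P_x,\qquad\mathrm E[P_x]=\mu,\qquad\mathrm V[P_x]=\sigma^2.\tag{7}$$

These are exactly the moments of the beta priors with rational parameters, including the uniform prior.

In the *Orthogonal Vectors* problem (OV), we are given two lists of $\ell$ subsets of $\{1,\dots,d\}$. The question is whether some set in the first list is disjoint from some set in the second. The moderate-dimension OV conjecture states that there is no $\ell^{2-\gamma}d^{O(1)}$-time algorithm for any $\gamma>0$, even with randomization (see Williams, 2005; Abboud et al., 2018).

**Theorem 13.** The following hold for every fixed choice of (7).

(a) Let $0<\gamma<1$. Suppose that **VC** on OBDDs can be solved exactly in $s^{2-\gamma}n^{O(1)}$ time, or within relative error $\varepsilon$ in $s^{2-\gamma}(n+\log(1/\varepsilon))^{O(1)}$ time. Then OV can be solved in $\ell^{2-\gamma}(d\log\ell)^{O(1)}$ time.

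(b) Under Turing reductions, **CVC** is #P-hard for two constant-width OBDDs with different variable orders, and **VC** is #P-hard for FBDDs.

The reduction in (a) works on a word RAM as well as in the arithmetic model. The usual word RAM conjecture thus covers every arithmetic algorithm whose numbers have $(n\log s)^{O(1)}$ bits, such as that of Nakamura et al.

Both parts use one construction. Let $\mathcal Y$ and $\mathcal Z$ be disjoint sets of *selector* variables. Let $(I_y)$ and $(J_z)$ be families of subsets of $\{1,\dots,d\}$, indexed by certain assignments $y$ of $\mathcal Y$ and $z$ of $\mathcal Z$. Assume that, within each family, all sets have the same size and all indices have the same number of true variables. For $t\ge0$, take new variables $x_{ij}$ with $1\le i\le d$ and $1\le j\le t$, and one more variable $u$. Define

$$f_t=\bigvee_y\Big([\mathcal Y=y]\wedge\bigwedge_{i\in I_y,\,j\le t}x_{ij}\Big),\qquad g_t=\bigvee_z\Big([\mathcal Z=z]\wedge\bigwedge_{i\in J_z,\,j\le t}\neg x_{ij}\Big),$$

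and $h_t=(u\wedge f_t)\vee(\neg u\wedge g_t)$. The last gadget follows Nakamura et al.

**Lemma 14.** Suppose that the means of the three counts are known for $t=0,\dots,d$. The number of pairs $(y,z)$ with $I_y\cap J_z=\emptyset$ can then be recovered from the values $\mathrm{Cov}[W_{f_t},W_{g_t}]$. It can also be recovered from the variances of $W_{f_t}$, $W_{g_t}$ and $W_{h_t}$. The time is polynomial in $d+|\mathcal Y|+|\mathcal Z|$.

*Proof.* Either kind of data determines $\mathrm E[W_{f_t}W_{g_t}]$. For the variances, use

$$\mathrm E[W_{h_t}^2]=\mathrm E[P_u^2]\,\mathrm E[W_{f_t}^2]+\mathrm E[N_u^2]\,\mathrm E[W_{g_t}^2]+2\,\mathrm E[P_uN_u]\,\mathrm E[W_{f_t}W_{g_t}],$$

where $\mathrm E[P_uN_u]=\mu(1-\mu)-\sigma^2>0$.

Put $\lambda=\mathrm E[P_xN_x]/(\mu(1-\mu))\in(0,1)$. Unconstrained variables contribute the factor $P_x+N_x=1$. Independence therefore gives

$$\mathrm E[W_{f_t}W_{g_t}]=\theta_t\sum_{y,z}\lambda^{t|I_y\cap J_z|}=\theta_t\sum_{k=0}^d\nu_k(\lambda^k)^t .$$

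Here $\nu_k$ counts the pairs whose intersection has size $k$. The factor $\theta_t$ is $\mu^{t|I_y|}(1-\mu)^{t|J_z|}$ times the expected weights of $y$ and $z$. By our assumptions, it is a known positive number that does not depend on $(y,z)$. The numbers $\lambda^k$ are distinct, so these $d+1$ equations form a nonsingular Vandermonde system. Solving it gives $\nu_0$. ∎

*Proof of Theorem 13.* (a) Give each list $d$ private elements, and use them to pad all its sets to size $d$. This preserves disjointness between the lists and makes the universe size $3d$. Encode the position of a set in its list by its binary digits followed by their complements.

Order the variables as $u$, $\mathcal Y$, $\mathcal Z$, and then the $x_{ij}$. Each of $f_t$ and $g_t$ is represented by a decision tree on its selectors, followed by one chain for each set. For $t\le3d$, all three functions thus have OBDDs of size $O(\ell(d^2+\log\ell))$ on $n=O(d^2+\log\ell)$ variables. Their means are computed by ordinary WMC. By Lemma 14, $O(d)$ variance queries decide OV. A randomized algorithm is repeated to make all the answers correct with high probability.

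For the approximate version, let $D$ be a common denominator of the first and second moments in (7). Each variance is an integer multiple of $D^{-2n}$. It is at most $1$, because the count lies in $[0,1]$ under a beta prior. Relative error $\varepsilon=D^{-2n}/3$ therefore determines it exactly.

(b) We reduce from counting the perfect matchings of a bipartite graph with equal sides and no isolated vertices, which is #P-hard (Valiant, 1979). The universe is the edge set, and each edge $i$ has selectors $y_i$ and $z_i$. An index $y$ chooses exactly one edge at each left vertex, and $I_y$ is the set of chosen edges. An index $z$ chooses exactly one edge at each right vertex, and $J_z$ is the set of edges *not* chosen.

The two chosen sets have equal size. Hence $I_y\cap J_z=\emptyset$ holds exactly when they coincide, and the disjoint pairs correspond bijectively to the perfect matchings.

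Group the edges by their left endpoints, and read each $y_i$ immediately before $x_{i1},\dots,x_{it}$. In this order, $f_t$ has an OBDD of constant width. It only remembers the current selector and whether the current vertex has already chosen an edge. Grouping by right endpoints does the same for $g_t$. A decision on $u$ joins the two diagrams into an FBDD for $h_t$. Lemma 14 completes the proof. ∎

Table 1 collects the bounds.

| Query on st-d-DNNFs | Nakamura et al. (2026) | This paper |
|---|---|---|
| **VC**, relative error $\varepsilon$ | $O(s^2)$ | $O(s^{1.556}\varepsilon^{-1.112})$ and $O(sn\varepsilon^{-2}\log s)$ |
| **VC**, exact | $O(s^2)$ | exponent $2$ is optimal under the OV conjecture |
| **CVC**, different vtrees | expected to be intractable | #P-hard for every prior in (7) |

*Table 1: Comparison of bounds.*

## 7 Application for Bayesian Networks

Consider a Bayesian network with $q$ variables, each taking at most $k$ values, where $k$ is a constant. The rows of its conditional probability tables are independent random vectors with given means and covariance matrices. Independent Dirichlet distributions are the standard example.

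A *dtree* is a full binary tree whose leaves are the $q$ tables. The *context* $I_v$ of a node $v$ is the set of network variables that occur both in a table in its subtree and in a table outside it. The dtree has width at most $t$ if every table and every set $I_{v^l}\cup I_{v^r}$ involves at most $t+1$ variables. A network of treewidth $t$ has a dtree of width at most $t$ (Darwiche, 2001).

**Theorem 15.** Given a dtree of width $t$, the variance of the marginal probability of any partial assignment can be approximated within relative error $\varepsilon$, with probability at least $7/8$, in $O\big(q^2k^{t+1}\varepsilon^{-2}(t+\log q)\big)$ time.

*Proof.* Use the dtree as the vtree of a vector circuit. At a leaf $x$, let $H_x$ be the span of $e_x=1$ and the table entries, with inner product $\mathrm E[XY]$. Centered entries of different rows are orthogonal. Orthonormalizing each row separately therefore gives every entry at most $k+1$ nonzero coordinates. The entries are the input gates. By independence, multiplication of random variables from disjoint subtrees realizes the tensor product.

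Consider only assignments that agree with the given partial assignment. For each node $v$ and each assignment of $I_v$, create a sum gate. Its value is to be the product of the tables in the subtree of $v$, summed over the variables that occur only in that subtree. At a leaf, this is a sum of input gates. At an internal node, create one product gate for each assignment of $I_{v^l}\cup I_{v^r}$, and feed it to the sum gate for its restriction to $I_v$.

The circuit has size $O(qk^{t+1})$, and the value at its root is the marginal probability. Its mean is the coefficient $b_i$ of that gate. One input gate with value $e=1$ and one more sum gate subtract this mean. Now apply the second bound in Theorem 4 with $n=q$. ∎

The factor $k^{t+1}$ is that of ordinary inference, whereas a bound quadratic in the circuit size has $k^{2t+2}$. This application needs only Algorithm 1, and could also be derived from the tree sketches discussed in Section 2.

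## 8 Conclusion

The variance of WMC can be approximated in truly subquadratic time on every st-d-DNNF, although exact computation needs essentially quadratic time under the OV conjecture. Our exponent $2-1/\omega$ would approach $3/2$ if matrix multiplication had exponent $2$. We have no superlinear lower bound for constant $\varepsilon$, so the best exponent remains open. We also leave open whether the variance can be approximated in polynomial time on unstructured d-DNNFs with arbitrary moments.

## Appendix A: Preprocessing and Expectation

*Proof of Lemma 3.* Propagate constants until none remains or the root is constant. If the root is false, a gate with value zero suffices. If it is true, replace it by $x\vee\neg x$ for some variable $x$. Locate each node $\gamma$ at the deepest vnode $d(\gamma)$ whose subtree contains all its variables. With constant-time LCA queries (Bender and Farach-Colton, 2000), this takes linear time. The children of an $\wedge$-node located at $v$ are then located in the subtrees of $v^l$ and $v^r$.

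Let $H_x$ be the span of the random variables $1,P_x,N_x$, modulo almost sure equality, with inner product $\mathrm E[XY]$. Put $t_x=\sqrt{\mathrm E[(P_x+N_x)^2]}$. Let $e_x=(P_x+N_x)/t_x$ if $t_x>0$, and let $e_x=1$ otherwise. In both cases, $e_x$ is a unit vector and $P_x+N_x=t_xe_x$. The given moments yield, in constant time, coordinates in an orthonormal basis containing $e_x$. By independence, multiplying random variables that belong to different leaves identifies their tensor product isometrically with a space of random variables.

For each node $\gamma$, we build a gate whose value $w_\gamma$ is the WMC of $\gamma$ over $\mathrm{Var}(d(\gamma))$. If $v$ is an ancestor of $d(\gamma)$, the WMC of $\gamma$ over $\mathrm{Var}(v)$ has one extra factor $P_x+N_x$ for each extra variable. Under the identification of Section 4, it therefore equals

$$\Big(\prod_{x\in\mathrm{Var}(v)\setminus\mathrm{Var}(d(\gamma))}t_x\Big)\,w_\gamma .\tag{8}$$

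At each vnode, store the number of zero values $t_x$ in its subtree and the product of the nonzero ones. The scalar in (8) can then be found with one comparison and at most one division.

A literal becomes an input gate. By determinism, an $\vee$-node becomes a sum gate with coefficients given by (8). An $\wedge$-node becomes a product gate followed by a one-child sum gate, which applies the two scalars from (8). One more sum gate at the root of the vtree gives $W_f$.

The same recursion on numbers computes $\mathrm E[W_f]$ in linear time. It uses the mean weights at the literals and $\mathrm E[P_x+N_x]$ in place of $t_x$. The constant random variable $1$ is produced by one input gate at each leaf and one product gate at each internal vnode. A final sum gate $o$ then has value $W_f-\mathrm E[W_f]\cdot1$, whose squared norm is $\mathrm V[W_f]$.

For two functions, take the union of the two circuits over the same spaces. The inner product of the two centered counts is their covariance. ∎
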